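# Minimax rates for a conditional Archimedean survival copula beyond the end of follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract:** When $Y_1$ is right censored and $Y_2$ is fully observed, the conditional copula of $(Y_1,Y_2)$ can be estimated at the rate $n^{-2/5}$, but only on the strip of the unit square reached by the follow-up. We determine how far this extends when the survival copula is Archimedean, with an unknown generator that decays at least as fast as that of a gamma frailty with variance $\gamma$. We assume conditionally independent censoring, an equispaced design, and two bounded derivatives in the covariate during follow-up. The minimax rate on the whole square is $n^{-2/5}$ if $\gamma<2/3$ and $n^{-2/(3+3\gamma)}$ if $\gamma>2/3$. For the untruncated Kendall's tau it is $n^{-2/5}$ if $\gamma<7/3$ and $n^{-4/(3+3\gamma)}$ if $\gamma>7/3$. At the two thresholds our bounds differ by a factor $\log n$. The lower bounds already hold for shared frailty models. If $Y_2$ is also independently censored, the minimax rates for these models fall to $(\log n)^{-1/\gamma}$ and $(\log n)^{-2/\gamma}$.

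**MSC 2020 subject classifications:** Primary 62C20; secondary 62H05, 62N01.

**Keywords and phrases:** Conditional copula, extrapolation, frailty, Kendall's tau, limited follow-up, minimax lower bound.

## 1. Introduction

The dependence between $Y_1$ and $Y_2$ at a value $x$ of a covariate $X$ is summarized by the conditional copula $\mathcal C_x$. For lifetimes it is convenient to use the survival copula $D_x(u,v)=u+v-1+\mathcal C_x(1-u,1-v)$. Estimating $\mathcal C_x$ and estimating $D_x$ in the supremum norm are equivalent problems, and the two copulas have the same Kendall's tau,

$$\mathfrak T_x=\mathfrak T(D_x)=4\int D_x\,\mathrm dD_x-1 .$$

Kernel estimation of $\mathcal C_x$ from complete data was studied in [15], and censored data without a covariate were treated in [6]. Bouezmarni, Camirand Lemyre and El Ghouch [1] considered a covariate together with censoring of $Y_1$ alone. Their estimator converges at the rate $n^{-2/5}$ on a strip $[0,a]\times[0,1]$ with $a<1$. They therefore truncate the integral defining $\mathfrak T_x$. They also outline an extension to two censored variables.

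Without a structural assumption, the restriction to a strip cannot be removed. If follow-up ends at the $a$-quantile of $Y_1$, copulas that agree on $[0,a]\times[0,1]$ give the same data, and Kendall's tau can only be bounded; see [16].

A standard structural assumption is that $D_x$ is Archimedean, as it is in every shared frailty model. Nonparametric estimators of the generator were proposed in [5] for complete data and in [3, 8, 17] for censored data. Oakes [10] showed that the generator is determined by the cross-ratio, viewed as a function of the joint survival probability. That probability takes every value in $(0,1)$ on the strip, so identification of a smooth generator is implicit in his result. This contrasts with the dependent censoring model of [13], where finite follow-up leaves Kendall's tau unidentified. We know of no earlier minimax rates for the whole copula, or for its Kendall's tau, with an unspecified generator and bounded follow-up.

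We obtain such rates for generators with a given polynomial envelope, under independent censoring and smoothness in the covariate. With one censored variable, the rate of [1] extends to the whole square if the envelope decays fast enough, and no estimator attains it if the envelope decays more slowly. Kendall's tau has a second, later threshold. With two censored variables, the rates are logarithmic for every polynomial envelope, even within frailty models.

Section 2 introduces the model and an estimator, and Section 3 states the bounds. Section 4 gives examples and Section 5 discusses the scope of the results. The assumptions are listed in Appendix A, the proofs occupy Appendices B to D, and Appendix E contains auxiliary lemmas.

## 2. An iterated inverse-probability-of-censoring estimator of $D_x$

All variables are positive. We observe independent vectors $(T_{1i},Y_{2i},\delta_{1i})$ at the design points $x_i=i/n$, $i=1,\dots,n$. Here $T_1=\min(Y_1,C_1)$, $\delta_1=\mathbb I(Y_1\le C_1)$, and $C_1$ is independent of $(Y_1,Y_2)$ given $X$. Fix $x\in(0,1)$ and a time $\mathfrak t>0$ with $\mathbb P(T_1>\mathfrak t\mid X=x)\ge c_0$.

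At the point $x$ we assume that

$$S(y_1,y_2):=\mathbb P(Y_1>y_1,Y_2>y_2\mid X=x)=\psi\{\Lambda_1(y_1)+\Lambda_2(y_2)\},\qquad \Lambda_1(\mathfrak t)=1. \tag{2.1}$$

The convex generator $\psi$ and the functions $\Lambda_j$ are unknown. The condition $\Lambda_1(\mathfrak t)=1$ fixes the scale of $\psi$. With $\varphi(u)=\inf\{s:\psi(s)\le u\}$, we have $D_x(u,v)=\psi\{\varphi(u)+\varphi(v)\}$. We also assume that, for given $M$ and $\gamma$,

$$\psi(s)\le M(1+s)^{-\beta},\qquad \beta=1/\gamma. \tag{2.2}$$

In a *shared frailty model*, $\psi$ is the Laplace transform of a probability measure on $(0,\infty)$.

Let $S_2$ be the survival function of $Y_2$ given $X=x$. For $t\le\mathfrak t$ put

$$q_t(v)=v-\psi\{\Lambda_1(t)+\varphi(v)\},\qquad Q(t,y)=\mathbb P(Y_1\le t,Y_2>y\mid X=x)=q_t\{S_2(y)\}.$$

The function $Q$ involves only events within the follow-up. Each application of $v\mapsto v-q_{\mathfrak t}(v)$ adds one to the argument of $\psi$. Iterating an estimate of this map therefore leads out of the strip.

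Assumption $(\mathcal A_3)$ bounds derivatives in the covariate by a constant $B\ge0$. The case $B=0$ covers data without a covariate. Set

$$\rho=\begin{cases}2/5,&B>0,\\ 1/2,&B=0,\end{cases}\qquad \kappa=(1-\rho)(1+\gamma),\qquad u_n=n^{-\rho/\kappa},\qquad h(p)=(p/n)^{1-2\rho}.$$

Let $w_i(p)$ be equal weights, summing to one, on $\{i:|x_i-x|\le h(p)\}$. Using the weights $w_i(1)$, let $\widehat H_1(t)$, $\widehat H_1^c(t)$ and $\widehat S_2(y)$ be the weighted frequencies of $\{T_1\le t\}$, $\{T_1\le t,\delta_1=0\}$ and $\{Y_2>y\}$. Define

$$\widehat\Gamma(t)=\int_{[0,t]}\frac{\mathrm d\widehat H_1^c(s)}{\max\{1-\widehat H_1(s-),c_0\}},\qquad \widehat y(v)=\inf\{y\ge0:\widehat S_2(y)\le v\}.$$

Put $p_0=1$ and $p_k=M\{2/(k+1)\}^{1+\beta}$ for $k\ge1$. Step $k$ of the iteration uses

$$\widehat Q_k(t,y)=\min\Big\{p_k,\ \sum_{i=1}^n w_i(p_k)\,\delta_{1i}\,e^{\widehat\Gamma(T_{1i})}\,\mathbb I(T_{1i}\le t,Y_{2i}>y)\Big\}.$$

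This is a weighted estimator of the type used in [1], with a cap and a bandwidth that depend on the step. For $t\le\mathfrak t$, let $t_0=t$ and $t_k=\mathfrak t$ for $k\ge1$. Define $\widehat v_k=\widehat v_k(t,v)$ by

$$\widehat v_{-1}=v,\qquad \widehat v_k=\big[\widehat v_{k-1}-\widehat Q_k\{t_k,\widehat y(\widehat v_{k-1})\}\big]_+ .$$

For $u\ge u_n$, let $k_u=\lfloor(M/u)^\gamma\rfloor$, and let $(\hat t,\hat k)$ minimize $|\widehat v_k(t,1)-u|$ over $0\le t\le\mathfrak t$ and $0\le k\le k_u$. This is a finite search, and ties are broken by a fixed rule. The estimator is

$$\widehat D(u,v)=\widehat v_{\hat k}(\hat t,v)\quad\text{if }u\ge u_n,\qquad \widehat D(u,v)=uv\quad\text{if }u<u_n. \tag{2.3}$$

Since $\widehat D$ need not be a copula, we estimate Kendall's tau block by block. Let $\mathcal B_m=(2^{-m-1},2^{-m}]\times[0,1]$ and $m_n=\lfloor\log_2(1/u_n)\rfloor$. From a countable dense set of copulas, choose $\widehat D_m$ whose supremum distance to $\widehat D$ on $\mathcal B_m$ is within $1/n$ of the infimum. Put

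$$\widehat{\mathfrak T}=4\sum_{0\le m<m_n}\int_{\mathcal B_m}\widehat D_m\,\mathrm d\widehat D_m-1. \tag{2.4}$$

## 3. Main theoretical results

We write $\|\cdot\|$ for the supremum norm, taken over all of $[0,1]^2$ for copulas. Constants in $\lesssim$ and $\asymp$ depend only on $\gamma,M,c_0,B$ and $x$, and all bounds are for sufficiently large $n$.

### 3.1. One censored variable

Let $\mathcal P_1$ be the class of models satisfying $(\mathcal A_1)$–$(\mathcal A_3)$. These require (2.1), (2.2), independent censoring with follow-up beyond $\mathfrak t$, and two bounded derivatives in the covariate up to time $\mathfrak t$.

**Theorem 3.1.** *The estimators (2.3) and (2.4) satisfy*

$$\sup_{\mathcal P_1}\mathrm E\|\widehat D-D_x\|\lesssim n^{-\rho\min(1,1/\kappa)}(\log n)^{\mathbb I(\kappa=1)},$$

$$\sup_{\mathcal P_1}\mathrm E|\widehat{\mathfrak T}-\mathfrak T_x|\lesssim n^{-\rho\min(1,2/\kappa)}(\log n)^{\mathbb I(\kappa=2)}.$$

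The generator need not be differentiable here. The next result shows that neither exponent can be improved.

**Theorem 3.2.** *With the infima taken over all estimators,*

$$\inf_{\widetilde D}\sup_{\mathcal P_1}\mathrm E\|\widetilde D-D_x\|\gtrsim n^{-\rho\min(1,1/\kappa)},\qquad \inf_{\widetilde{\mathfrak T}}\sup_{\mathcal P_1}\mathrm E|\widetilde{\mathfrak T}-\mathfrak T_x|\gtrsim n^{-\rho\min(1,2/\kappa)}.$$

*Both bounds hold on the subclass of shared frailty models in which $Y_2$ is standard exponential and $C_1$ is uniform on $[2\mathfrak t,3\mathfrak t]$ at every covariate value.*

**Remark 3.3.**

1. For $B>0$, the thresholds $\kappa=1$ and $\kappa=2$ are $\gamma=2/3$ and $\gamma=7/3$.
2. For $B=0$, the copula is estimable at the root-$n$ rate if $\gamma<1$, and Kendall's tau if $\gamma<3$. Above these values the minimax rates are $n^{-1/(1+\gamma)}$ and $n^{-2/(1+\gamma)}$.
3. Informally, the information on $\psi$ at arguments of order $K$ comes from subjects with a large $Y_2$ who nevertheless fail during follow-up. For a gamma frailty their proportion is of order $K^{-1-\beta}$, whereas this part of $\psi$ contributes $K^{-\beta}$ to the copula and $K^{-2\beta}$ to Kendall's tau.

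### 3.2. Two censored variables

Suppose now that $Y_2$ is censored by $C_2$, with $C_1$, $C_2$ and $(Y_1,Y_2)$ independent given $X$. This is the first extension described in Section 6 of [1]. With bounded follow-up, the data may involve $\psi$ only on a bounded interval, and convexity does not determine its continuation. We therefore consider the class $\mathcal P_2$ of shared frailty models with envelope (2.2), under the follow-up and smoothness conditions $(\mathcal A_4)$.

**Theorem 3.4.** *For every $\gamma>0$ and $B\ge0$,*

$$\inf_{\widetilde D}\sup_{\mathcal P_2}\mathrm E\|\widetilde D-D_x\|\asymp(\log n)^{-1/\gamma},\qquad \inf_{\widetilde{\mathfrak T}}\sup_{\mathcal P_2}\mathrm E|\widetilde{\mathfrak T}-\mathfrak T_x|\asymp(\log n)^{-2/\gamma}.$$

**Remark 3.5.** The closest analytic result is that of Brown and Grabovsky [2], who found the optimal exponent for extrapolating a completely monotone function to a fixed point. Here the point moves to infinity, the envelope must be exploited, and $\psi$ is seen only through unknown time transformations. Our lower bound uses the duality between moment matching and polynomial approximation, as in [7]. A similar horizon of order $\log n$ arises in the prediction of unseen species [11].

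## 4. Illustrative examples

The Gumbel, Frank and inverse Gaussian generators decay faster than every power. Each satisfies (2.2) for any $\gamma>0$, with $M$ depending on the generator, on $\gamma$ and on $\mathfrak t$. Under the other conditions of $\mathcal P_1$, Theorem 3.1 then gives the rate $n^{-\rho}$ on the whole square, however small the fixed positive probability of failure before $\mathfrak t$ may be.

A gamma frailty with variance $\gamma$ has $\psi(s)=(1+cs)^{-1/\gamma}$ and Kendall's tau $\gamma/(\gamma+2)$. Table 1 gives the rates for three classes with such an envelope.

**Table 1.** *Minimax rates for $B>0$.*

| $\gamma$ | $\gamma/(\gamma+2)$ | Copula, $\mathcal P_1$ | Tau, $\mathcal P_1$ | Copula, $\mathcal P_2$ | Tau, $\mathcal P_2$ |
|---|---|---|---|---|---|
| $1/2$ | $1/5$ | $n^{-2/5}$ | $n^{-2/5}$ | $(\log n)^{-2}$ | $(\log n)^{-4}$ |
| $2$ | $1/2$ | $n^{-2/9}$ | $n^{-2/5}$ | $(\log n)^{-1/2}$ | $(\log n)^{-1}$ |
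| $4$ | $2/3$ | $n^{-2/15}$ | $n^{-4/15}$ | $(\log n)^{-1/4}$ | $(\log n)^{-1/2}$ |

## 5. Conclusion and discussion

For the frailty classes considered here, complete observation of $Y_2$ makes the difference between polynomial and logarithmic accuracy beyond follow-up. The accuracy concerns the dependence structure only: the law of $Y_1$ after the end of follow-up remains unidentified.

We have not determined the exact logarithmic factors at $\kappa=1$ and $\kappa=2$, and our estimators use the constants of the class. Smoothness in the covariate is imposed only during follow-up, and stronger conditions could move the thresholds. Finally, the Archimedean assumption concerns $D_x$. It does not cover the simulation models of [1], in which $\mathcal C_x$ is a normal or Clayton copula.

## Appendix A. Assumptions

Fix $\gamma>0$, $M\ge2$, $0<c_0\le2^{-1-\beta}$ and $B\ge0$. Given $X=z$, let $F_z$, $F_{2z}$, $G_z$, $H_z$ and $H_{1z}$ be the distribution functions of $(Y_1,Y_2)$, $Y_2$, $C_1$, $(T_1,Y_2)$ and $T_1$. Let $H_z^u$ be the subdistribution of $(T_1,Y_2)$ on $\{\delta_1=1\}$, and $H_{1z}^c$ that of $T_1$ on $\{\delta_1=0\}$.

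$(\mathcal A_1)$ Equations (2.1) and (2.2) hold. The function $\psi$ is continuous, convex and nonincreasing, with $\psi(0)=1$ and $\psi(\infty)=0$. Each $\Lambda_j:[0,\infty)\to[0,\infty]$ is continuous and nondecreasing, with $\Lambda_j(0)=0$.

$(\mathcal A_2)$ $C_1$ is independent of $(Y_1,Y_2)$ given $X$, $G_x$ is continuous, and $1-H_{1x}(\mathfrak t)\ge c_0$.

$(\mathcal A_3)$ For $y_1\le\mathfrak t$ and $y_2\in[0,\infty]$, the functions $F_z,F_{2z},G_z,H_z,H_z^u,H_{1z}^c$ are twice differentiable in $z\in[0,1]$, with both derivatives bounded in absolute value by $B$.

The class $\mathcal P_2$ is defined as follows, with $T_2=\min(Y_2,C_2)$ and $\delta_2=\mathbb I(Y_2\le C_2)$.

$(\mathcal A_4)$ Assumption $(\mathcal A_1)$ holds for a shared frailty model, and $\Lambda_2(\mathfrak t)\ge1$. Given $X$, the variables $C_1$, $C_2$ and $(Y_1,Y_2)$ are independent, and $(\mathcal A_2)$ holds for both coordinates. For times up to $\mathfrak t$, the derivative bounds of $(\mathcal A_3)$ hold for the distribution function of $(T_1,T_2)$, its two margins, and the subdistribution of each $T_j$ on $\{\delta_j=0\}$.

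## Appendix B. Proof of Theorem 3.1

### Appendix B.1. Propagation of errors

Let $\epsilon=\|\widehat S_2-S_2\|$ and $e_0=\sup_{t\le\mathfrak t,\,y}|\widehat Q_0(t,y)-Q(t,y)|$. For $k\ge1$ let

$$e_k=\sup_y\big|\widehat Q_k(\mathfrak t,y)-\min\{p_k,Q(\mathfrak t,y)\}\big|.$$

Put $E_{-1}=\epsilon$ and $E_k=\epsilon+e_0+\dots+e_k$. Set $v_{-1}=v$ and $v_k=\psi\{\Lambda_1(t)+k+\varphi(v)\}$ for $k\ge0$. We claim that, for all $t\le\mathfrak t$ and $v\in[0,1]$,

$$|\widehat v_k-v_k|\le E_k. \tag{B.1}$$

Because $D_x$ is a copula, $q_t$ is nondecreasing and 1-Lipschitz. For $k\ge1$, convexity and (2.2) give

$$q_{\mathfrak t}(v_{k-1})\le\psi(k-1)-\psi(k)\le\frac{\psi\{(k-1)/2\}}{(k+1)/2}\le p_k .$$

Thus, for every $k\ge0$, we have $v_k=v_{k-1}-\bar q(v_{k-1})$ with $\bar q=\min(p_k,q_{t_k})$.

Let $w=S_2\{\widehat y(\widehat v_{k-1})\}$. Continuity of $S_2$ implies $|w-\widehat v_{k-1}|\le\epsilon$. There is $\lambda\in[0,1]$ with $\bar q(w)-\bar q(v_{k-1})=\lambda(w-v_{k-1})$, and so

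$$\widehat v_{k-1}-\bar q(w)-v_k=(1-\lambda)(\widehat v_{k-1}-v_{k-1})+\lambda(\widehat v_{k-1}-w).$$

By induction, the right-hand side is at most $E_{k-1}$ in absolute value. Replacing $\bar q(w)$ by its estimate adds at most $e_k$, and taking the positive part cannot increase the error. This proves (B.1). Note that the marginal error $\epsilon$ is counted only once.

Let $u\ge u_n$. By (2.2), $\varphi(u)\le k_u$, so $\varphi(u)=\Lambda_1(t)+k$ for an admissible pair $(t,k)$. Two applications of (B.1) with $v=1$ show that $u'=\psi\{\Lambda_1(\hat t)+\hat k\}$ satisfies $|u'-u|\le2E_{k_u}$. A third gives $|\widehat D(u,v)-D_x(u',v)|\le E_{k_u}$. Hence

$$\sup_v|\widehat D(u,v)-D_x(u,v)|\le3E_{k_u}. \tag{B.2}$$

### Appendix B.2. The error of one step

Let $p=p_k$ with $k\le k_{u_n}$, and let $h=h(p)$. Then $n^{-\rho/(1-\rho)}\lesssim p\le M$, which implies $(p/n)^\rho\lesssim p$.

If $B>0$, then $h\gtrsim n^{-1/3}$ and $|\sum_iw_i(p)(x_i-x)|\le1/n\lesssim h^2$. Taylor's formula gives, for each function $L_z$ in $(\mathcal A_3)$,

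$$\sup_{y_1\le\mathfrak t,\,y_2}\Big|\sum_iw_i(p)L_{x_i}-L_x\Big|\lesssim(p/n)^\rho. \tag{B.3}$$

If $B=0$, the left-hand side vanishes. By (B.3) and Lemma E.1, the expected uniform errors of $\widehat S_2$, and of $\widehat H_1$ and $\widehat H_1^c$ on $[0,\mathfrak t]$, are $O(n^{-\rho})$.

Let $\Gamma=-\log(1-G_x)=\int b\,\mathrm dH_{1x}^c$, where $b=1/(1-H_{1x})$. Let $\widehat b$ be the integrand in $\widehat\Gamma$. Write

$$\widehat\Gamma-\Gamma=\int(\widehat b-b)\,\mathrm d\widehat H_1^c+\int b\,\mathrm d(\widehat H_1^c-H_{1x}^c)$$

and integrate the last term by parts. Since $b$ is bounded and monotone on $[0,\mathfrak t]$, the quantity $\eta=\sup_{[0,\mathfrak t]}|\widehat\Gamma-\Gamma|$ satisfies $\mathrm E\eta\lesssim n^{-\rho}$. Also $\eta\le1/c_0$.

Let $\widetilde Q$ be the uncapped sum in $\widehat Q_k$, with $\Gamma$ in place of $\widehat\Gamma$. Then

$$|\widehat Q_k-\min(p,\widetilde Q)|\le p(e^\eta-1),$$

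and the right-hand side has expectation $O(pn^{-\rho})=O\{(p/n)^\rho\}$. Moreover,

$$Q(t,y)=\int_0^te^{\Gamma(s)}\,\mathrm d_s\{H_x^u(s,\infty)-H_x^u(s,y)\}.$$

Integration by parts and (B.3) therefore give $|\mathrm E\widetilde Q-Q|\lesssim(p/n)^\rho$ uniformly.

Let $y^*$ be the smallest $y\ge0$ with $Q(\mathfrak t,y)\le p$. For $k=0$ it equals zero. If $y^*>0$, then $Q(\mathfrak t,y^*)=p$. By monotonicity, the error $|\min(p,\widetilde Q)-\min(p,Q)|$ at $(\mathfrak t,y)$ with $y<y^*$ is then no larger than at $(\mathfrak t,y^*)$. It thus suffices to consider $y\ge y^*$.

Apply Lemma E.1 with $f=\delta_1e^{\Gamma(T_1)}\mathbb I(T_1\le\mathfrak t,Y_2>y^*)$. By (B.3), the average of $\mathrm Ef^2$ over the window is $O(p)$. Hence

$$\mathrm E\sup_{t\le\mathfrak t,\,y\ge y^*}|\widetilde Q-\mathrm E\widetilde Q|\lesssim\{p/(nh)\}^{1/2}=(p/n)^\rho .$$

Together these bounds give $\mathrm Ee_k\lesssim(p_k/n)^\rho$.

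### Appendix B.3. Conclusion of the proof

Since $\gamma\{1-\rho(1+\beta)\}=\kappa-1$, for $u\ge u_n$ we obtain

$$\mathrm EE_{k_u}\lesssim n^{-\rho}\sum_{k=0}^{k_u}(k+1)^{-\rho(1+\beta)}\lesssim n^{-\rho}\omega(u),\qquad \omega(u)=\begin{cases}1,&\kappa<1,\\ \log(e/u),&\kappa=1,\\ u^{1-\kappa},&\kappa>1.\end{cases}$$

For $u<u_n$ the error of $\widehat D$ is at most $u_n$. By (B.2), $\mathrm E\|\widehat D-D_x\|\lesssim u_n+n^{-\rho}\omega(u_n)$, which is the first assertion.

For $m<m_n$, we have $\sup_{\mathcal B_m}|\widehat D_m-D_x|\le6E_{k_u}+1/n$ with $u=2^{-m-1}$. The blocks with $m\ge m_n$ contribute at most $4u_n^2$ to $\int D_x\,\mathrm dD_x$. Lemma E.2(a) yields

$$\mathrm E|\widehat{\mathfrak T}-\mathfrak T_x|\lesssim u_n^2+n^{-\rho}\sum_{m<m_n}2^{-m}\omega(2^{-m-1}).$$

The sum is $O(1)$ if $\kappa<2$, $O(\log n)$ if $\kappa=2$, and $O(u_n^{2-\kappa})$ if $\kappa>2$. This proves the second assertion. ∎

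## Appendix C. Proof of Theorem 3.2

Rescale time so that $\mathfrak t=1$.

### Appendix C.1. A perturbation of the gamma frailty

Let $K\ge1$ be a power of two and $p=K^{-1-\beta}$. Define

$$\psi_0(s)=(1+s)^{-\beta},\qquad \Delta(s)=K^{-\beta}\Big\{\psi_0\Big(\frac sK\Big)-\psi_0\Big(\frac s{2K}\Big)\Big\},\qquad \psi_r=\psi_0+r\Delta .$$

Then $\psi_r(0)=1$, and $\psi_r$ is the Laplace transform of the Gamma$(\beta,1)$ density multiplied by

$$1+r\{e^{-(K-1)w}-2^\beta e^{-(2K-1)w}\}.$$

We take $|r|\le2^{-1-\beta}$, so that this factor lies in $[1/2,3/2]$. Hence $\psi_r$ is a frailty generator satisfying (2.2), and $\psi_r(1)\ge c_0$.

Put $\theta(s)=\{(1+s)/(K+s)\}^{1+\beta}\le1$. Uniformly in $K$ and $r$,

$$|\psi_r^{(j)}(s)|\asymp(1+s)^{-\beta-j},\qquad |\Delta^{(j)}(s)|\lesssim\theta(s)(1+s)^{-\beta-j},\qquad 0\le j\le3. \tag{C.1}$$

For $j\ge1$, the second bound follows from $|\Delta^{(j)}(s)|\lesssim(K+s)^{-\beta-j}$. For $j=0$, use $|\Delta(s)|\lesssim\min\{sK^{-1-\beta},(K+s)^{-\beta}\}$.

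Let $P_r$ be the law with survival function $\psi_r\{y_1+\varphi_r(e^{-y_2})\}$, where $\varphi_r=\psi_r^{-1}$. Under every $P_r$, the variable $V=e^{-Y_2}$ is uniform. Fix $v$, write $s=\varphi_r(v)$, and denote derivatives in $r$ by dots. Differentiating $\psi_r(s)=v$ gives

$$\dot s=-\frac{\Delta(s)}{\psi_r'(s)},\qquad \ddot s=-\frac{2\Delta'(s)\dot s+\psi_r''(s)\dot s^2}{\psi_r'(s)},\qquad\text{so}\qquad |\dot s|+|\ddot s|\lesssim(1+s)\theta(s). \tag{C.2}$$

### Appendix C.2. Information and smoothness

Let $C_1$ be uniform on $[2,3]$. An observation is then a function of $\{\min(Y_1,3),V\}$ and the independent variable $C_1$.

Given $V=v$, the density of $Y_1$ on $(0,3)$ is $-\psi_r''(y+s)/\psi_r'(s)\asymp(1+s)^{-1}$. By (C.1) and (C.2), its logarithmic derivative in $r$ is

$$\frac{\Delta''(y+s)+\dot s\,\psi_r'''(y+s)}{\psi_r''(y+s)}-\frac{\Delta'(s)+\dot s\,\psi_r''(s)}{\psi_r'(s)}=O\{\theta(s)\}.$$

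The remaining mass $\psi_r'(3+s)/\psi_r'(s)$ is bounded away from zero. Being one minus the integral of this density, it has derivative $O\{\theta(s)/(1+s)\}$ in $r$. After the substitution $v=\psi_r(s)$, the Fisher information of $\{\min(Y_1,3),V\}$ is therefore bounded by a constant times

$$\int_0^\infty\theta(s)^2(1+s)^{-2-\beta}\,\mathrm ds\le\int_0^\infty(K+s)^{-2-\beta}\,\mathrm ds\le p .$$

Integrating the derivative of the root density over $r$ shows that the squared Hellinger distance between observations from $P_r$ and $P_0$ is $O(r^2p)$.

Next, for $y\le1$,

$$P_r(Y_1\le y,V\le v)=-\int_0^y\psi_r'(t+s)\,\mathrm dt .$$

The first two derivatives in $r$ of the integrand are $\Delta'+\dot s\psi_r''$ and $2\dot s\Delta''+\dot s^2\psi_r'''+\ddot s\psi_r''$, with the functions evaluated at $t+s$. Both are $O\{\theta(s)(1+s)^{-1-\beta}\}=O(p)$. Thus, for $y_1\le1$, the first two derivatives in $r$ of the distribution function of $P_r$ are $O(p)$.

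### Appendix C.3. Conclusion of the proof

We shall choose $K$ so that $p\ge n^{-\rho/(1-\rho)}$. For a small constant $a>0$, put $h=h(p)$ and $r_n=a(p/n)^\rho/p\le a$. Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1=\chi(0)$.

For $\sigma\in\{-1,0,1\}$, let $(Y_1,Y_2)$ have law $P_{r(z)}$ given $X=z$, where

$$r(z)=\sigma r_n\,\chi\{(z-x)/h\}\quad\text{if }B>0,\qquad r(z)=\sigma r_n\quad\text{if }B=0 .$$

For $y_1\le1$ we have $F_z=H_z=H_z^u$ and $G_z=H_{1z}^c=0$, while $F_{2z}$ does not depend on $z$. If $B>0$, the first two derivatives in $z$ are $O(pr_n/h^2)=O(a)$. All three models thus belong to $\mathcal P_1$ when $a$ is small.

The sum of the squared Hellinger distances from the model $\sigma=0$ is $O(nhr_n^2p)=O(a^2)$. Fix $a$ small enough for Lemma E.4 to apply. It remains to separate the targets, and we use two choices of $K$.

*Large $K$.* Take the largest admissible $K$. Then $p\asymp n^{-\rho/(1-\rho)}$, $r_n\asymp1$ and $K^{-\beta}\asymp u_n$. We have $\Delta(1)\to0$ and, by scaling,

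$$|\Delta(K)|\asymp K^{-\beta},\qquad \int_0^\infty s\Delta'(s)^2\,\mathrm ds\asymp K^{-2\beta}.$$

By Lemma E.3, the copulas at $x$ for $\sigma=0$ and $\sigma=1$ are at distance $\gtrsim u_n$. For one sign $\sigma$, Kendall's tau differs from its value at $\sigma=0$ by $\gtrsim u_n^2$. This gives the lower bounds $n^{-\rho/\kappa}$ and $n^{-2\rho/\kappa}$.

*Fixed $K$.* We have $\int s\psi_0'\Delta'\,\mathrm ds=K^{-\beta}\{I(K)-I(2K)\}$, where

$$I(K)=\int_0^\infty\psi_0'(s)\,\frac sK\,\psi_0'\Big(\frac sK\Big)\,\mathrm ds>0 .$$

By dominated convergence, $I(K)\to0$ as $K\to\infty$. Some power of two therefore satisfies $I(K)\ne I(2K)$. With this $K$ we have $r_n\asymp n^{-\rho}$, and Lemma E.3(b) separates the values of Kendall's tau by $\gtrsim n^{-\rho}$. Lemma E.2(b) gives the same separation for the copulas.

Taking the larger bound for each target completes the proof. ∎

## Appendix D. Proof of Theorem 3.4

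### Appendix D.1. A stability bound

Let $\mathcal S$ be the set of survival functions (2.1) with a frailty generator satisfying (2.2), $\psi(1)\ge c_0$ and $\Lambda_2(\mathfrak t)\ge1$.

**Lemma D.1.** *Suppose that two members of $\mathcal S$, with survival copulas $D_0$ and $D_1$, differ by at most $\epsilon$ on $[0,\mathfrak t]^2$. Put $L=\log(1/\epsilon)$ and $\ell=L^{-\beta}$. For sufficiently small $\epsilon$ and all $u,v\in(0,1]$,*

$$|D_1(u,v)-D_0(u,v)|\lesssim\epsilon+\ell\min\Big\{1,\frac{\ell^2}{(u\wedge v)^2}\Big\}.$$

*Proof.* Let $\psi_0,\psi_1$ be the generators, $\mu_0,\mu_1$ the frailty laws, and $\Delta=\psi_1-\psi_0$.

*Step 1: removing the margins.* The marginal survival functions also differ by at most $\epsilon$ on $[0,\mathfrak t]$. Hence

$$|D_1-D_0|\le3\epsilon\quad\text{on }[\psi_0(1),1]^2. \tag{D.1}$$

Jensen's inequality gives $\psi_1(4)\ge c_0^4$. By (2.2), $\psi_1\le c_0^4/2$ at some fixed point. Convexity then gives $|\psi_1'|\gtrsim1$ on $(0,4]$. It also gives $|\psi_1'(s)|\le1/s$ for all $s>0$.

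Let $\xi=\psi_1^{-1}\circ\psi_0$ and $d(s)=\xi(s)-s$. Since $|\Delta(1)|\le\epsilon$, we have $|d(1)|\lesssim\epsilon$ and $\xi\le2$ on $[0,1]$. For $s+t\le1$, (D.1) reads

$$|\psi_1\{\xi(s+t)\}-\psi_1\{\xi(s)+\xi(t)\}|\le3\epsilon ,$$

so $|d(s+t)-d(s)-d(t)|\lesssim\epsilon$. It follows that $|d(s)|\le|d(2s)|/2+O(\epsilon)$ for $s\le1/2$, and $|d(s)|\le|d(1-s)|+O(\epsilon)$ for $1/2\le s\le1$. Taking suprema, we get

$$\sup_{[0,1]}|d|\lesssim\epsilon. \tag{D.2}$$

This implies $s|\Delta(s)|\lesssim\epsilon$ on $(0,1]$. Indeed, if $s\le2\sup_{[0,1]}|d|$, use $|\Delta|\le1$. Otherwise $\xi(s)\ge s/2$, and $|\Delta(s)|=|\psi_1(s)-\psi_1\{\xi(s)\}|\le2|d(s)|/s$.

*Step 2: analytic continuation.* The function $\Delta$ need not decay along the imaginary axis, so we first average it over scales. Fix an integer $N>\beta$ and put

$$J(z)=\int_0^1t^N(1-t)^N\Delta(tz)\,\mathrm dt,\qquad \operatorname{Re}z\ge0 .$$

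By Step 1, $|J|\lesssim\epsilon$ on $[1/2,1]$. Integration by parts $N$ times gives

$$\Big|\int_0^1t^N(1-t)^Ne^{-t\zeta}\,\mathrm dt\Big|\lesssim(1+|\zeta|)^{-N},\qquad\operatorname{Re}\zeta\ge0 .$$

Since $\mu_j([0,w])\le e\psi_j(1/w)\le eMw^\beta$, we obtain

$$|J(z)|\lesssim\int(1+|z|w)^{-N}\,\mathrm d(\mu_0+\mu_1)(w)\lesssim(1+|z|)^{-\beta}.$$

Thus, for a small constant $c_1$, the analytic function $f(z)=c_1(1+z)^\beta J(z)$ has modulus at most $1$ on the half-plane and at most $\epsilon$ on $[1/2,1]$.

Consider the potential

$$U(z)=\int_{1/2}^1\log\Big|\frac{z+t}{z-t}\Big|\,\mathrm dt .$$

It is bounded and continuous on the closed half-plane, harmonic off $[1/2,1]$, and zero on the imaginary axis and at infinity. The maximum principle on the slit half-plane gives $\log|f|+LU/\sup U\le0$.

Let $s\ge1$ and $|z-s|\le s/2$. The identity $|z+t|^2=|z-t|^2+4t\operatorname{Re}z$ shows that $U(z)\gtrsim1/s$. Hence $|J(z)|\lesssim s^{-\beta}e^{-cL/s}$ on this disc, for a constant $c>0$.

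Now $s^{2N+1}J(s)=\int_0^st^N(s-t)^N\Delta(t)\,\mathrm dt$, whose derivative of order $N+1$ is $N!\,s^N\Delta(s)$. Cauchy's estimate on the disc yields

$$|\Delta(s)|\lesssim s^{-\beta}e^{-cL/s}\lesssim\ell\min\{1,(s/L)^{2\beta}\},\qquad s\ge1. \tag{D.3}$$

*Step 3: return to the copula.* By symmetry, take $u=\psi_0(s)$ and $v=\psi_0(t)$ with $s\le t$. There are three cases.

- If $t\le1$, use (D.1).
- If $s\ge1$, the Lipschitz property of $D_1$ bounds the error by $|\Delta(s+t)|+|\Delta(s)|+|\Delta(t)|$.
- If $s<1<t$, then $D_1\{u,\psi_1(t)\}=\psi_1\{\xi(s)+t\}$. By (D.2), the error is at most $O(\epsilon)+|\Delta(s+t)|+|\Delta(t)|$.

In the last two cases all arguments of $\Delta$ lie in $[1,2t]$. By (2.2), $(t/L)^\beta\le M\ell/v$. The lemma now follows from (D.3). ∎

### Appendix D.2. The upper bound

Construct $\widehat\Gamma_1$ and $\widehat\Gamma_2$ for the two coordinates as in Section 2, and put

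$$\widehat S(y_1,y_2)=e^{\widehat\Gamma_1(y_1)+\widehat\Gamma_2(y_2)}\sum_iw_i(1)\,\mathbb I(T_{1i}>y_1,T_{2i}>y_2).$$

By independence, the joint survival function of $(T_1,T_2)$ at $x$ is $Se^{-\Gamma_1-\Gamma_2}$. The bounds of Appendix B.2 with $p=1$ give $\mathrm E\sup_{[0,\mathfrak t]^2}|\widehat S-S|\lesssim n^{-\rho}$.

Take a countable subset of $\mathcal S$ that is dense for the supremum distance on $[0,\mathfrak t]^2$. Choose a member whose distance to $\widehat S$ is within $1/n$ of the infimum, and let $\widetilde D$ be its survival copula. Outside an event of probability $O(n^{-1/5})$, this member is within $\epsilon=n^{-1/5}$ of $S$.

Lemma D.1 then gives $\|\widetilde D-D_x\|\lesssim\ell\asymp(\log n)^{-\beta}$. Since copulas have uniform margins, Lemmas D.1 and E.2(b) also give

$$|\mathfrak T(\widetilde D)-\mathfrak T_x|\lesssim\epsilon+\ell\int_0^1\min(1,\ell^2/u^2)\,\mathrm du\lesssim\ell^2 .$$

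Both losses are bounded, so the exceptional event is negligible.

### Appendix D.3. The lower bound

Take $\mathfrak t=1$. Let $m$ be a power of two with $2\log n\le m<4\log n$, and let $K=512m$.

No polynomial $P$ of degree at most $m$ is within $1/8$ of $e^{-6m^2t}$ on $[0,1]$. For such a polynomial, Markov's inequality $\|P'\|\le2m^2\|P\|$ would give $P(0)-P\{1/(6m^2)\}\le3/8$. But this difference is at least $3/4-e^{-1}>3/8$.

By the Hahn–Banach and Riesz theorems, there is a signed measure on $[0,1]$ of total variation one that annihilates these polynomials and integrates $e^{-6m^2t}$ to at least $1/8$. Let $\nu$ be its image under $t\mapsto(1+6m^2t)/K$, and let $\hat\nu$ be the Laplace transform of $\nu$. Then $\nu$ is supported in $[1/K,7m/512]$ and annihilates polynomials of degree at most $m$. Moreover,

$$\hat\nu(K)\ge1/(8e),\qquad|\hat\nu(5K)|\le e^{-5}<1/(16e). \tag{D.4}$$

For $0\le s\le6$ and $j\le2$, expanding $e^{-sw}$ to degree $m-2$ gives

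$$|\hat\nu^{(j)}(s)|\le m^2\,\frac{(42m/512)^{m-1}}{(m-1)!}\lesssim m^2e^{-m}\le m^2n^{-2}. \tag{D.5}$$

Let $\mu_*$ be the Gamma$(\beta,1)$ law and $\eta=aK^{-\beta}$. For $r\in\{-1,0,1\}$, let $\psi_r$ be the Laplace transform of the probability measure

$$(1-\eta)\mu_*+\eta(|\nu|+r\nu).$$

For a sufficiently small constant $a$, we have $\psi_r(1)\ge c_0$ and

$$\psi_r(s)\le(1+s)^{-\beta}+2\eta e^{-s/K}\le2(1+s)^{-\beta}.$$

At every covariate value, take the survival function $\psi_r(y_1+y_2)$ and independent censoring times uniform on $[2,3]$. These models belong to $\mathcal P_2$.

The law of $\{\min(Y_1,3),\min(Y_2,3)\}$ has density $\psi_r''(y_1+y_2)$ in the interior of $[0,3]^2$, density $-\psi_r'(3+y)$ on two edges, and mass $\psi_r(6)$ at the corner. By (D.5), the three sample laws are within $O(m^2/n)=o(1)$ of one another in total variation.

For $s\ge1/2$ we have $|\psi_0'(s)|\asymp(1+s)^{-1-\beta}$. The lower estimate comes from the gamma component, and the upper one from $|\psi_0'(s)|\le2\psi_0(s/2)/s$. Put $\Delta=\eta\hat\nu$, so that $\psi_r=\psi_0+r\Delta$. By (D.4), (D.5) and Lemma E.3(a), $\|D_1-D_0\|\gtrsim K^{-\beta}$.

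By the Cauchy–Schwarz inequality and (D.4),

$$\int_K^{5K}s\Delta'(s)^2\,\mathrm ds\ge\frac{\{\Delta(K)-\Delta(5K)\}^2}{\log5}\gtrsim K^{-2\beta}.$$

Lemma E.3(b) therefore separates the values of Kendall's tau by $\gtrsim K^{-2\beta}$. Since $K\asymp\log n$, Lemma E.4 completes the proof. ∎

## Appendix E. Auxiliary lemmas

The first lemma is a special case of the maximal inequality for manageable processes in [12, Section 7].

**Lemma E.1.** *Let $Z_1,\dots,Z_N$ be independent random vectors of fixed dimension, and let $f$ be bounded and measurable. With the supremum taken over products of intervals $A$,*

$$\mathrm E\sup_A\Big|\sum_i\big[f(Z_i)\mathbb I(Z_i\in A)-\mathrm E\{f(Z_i)\mathbb I(Z_i\in A)\}\big]\Big|\lesssim\Big\{\sum_i\mathrm Ef(Z_i)^2\Big\}^{1/2}.$$

**Lemma E.2.** *For any copulas $D$ and $D'$:*

*(a)* $\big|\int_{\mathcal B_m}D\,\mathrm dD-\int_{\mathcal B_m}D'\,\mathrm dD'\big|\le5\cdot2^{-m}\sup_{\mathcal B_m}|D-D'|$;

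*(b)* $\mathfrak T(D)-\mathfrak T(D')=4\int(D-D')\,\mathrm d(D+D')$.

*Proof.* Let $d$ be the supremum in (a). Then $|\int_{\mathcal B_m}(D-D')\,\mathrm dD|\le2^{-m}d$. By Fubini's theorem, $\int_{\mathcal B_m}D'\,\mathrm d(D-D')$ is the integral, against $\mathrm dD'(u,v)$, of the $(D-D')$-measure of $\mathcal B_m\cap\{(u,1]\times(v,1]\}$. This measure is at most $4d$ in absolute value and vanishes for $u\ge2^{-m}$. This proves (a). Part (b) follows from the symmetry $\int D\,\mathrm dD'=\int D'\,\mathrm dD$; see [9, Section 5.1]. ∎

**Lemma E.3.** *Let $\psi_r=\psi_0+r\Delta$. Suppose that $\psi_0,\psi_r,\psi_{-r}$ are frailty generators, with copulas $D_0,D_r,D_{-r}$.*

*(a) Suppose that $|\psi_0'(s)|\asymp(1+s)^{-1-\beta}$ for $s\ge1/2$ and that $\psi_r(1)\le\psi_0(1/2)$. Then, for every power of two $K$,*

$$|r\Delta(K)|\lesssim\|D_r-D_0\|+K^{-\beta}|r\Delta(1)| .$$

*(b) We have*

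$$\max_\pm|\mathfrak T(D_{\pm r})-\mathfrak T(D_0)|=8\Big|r\int_0^\infty s\psi_0'\Delta'\,\mathrm ds\Big|+4r^2\int_0^\infty s(\Delta')^2\,\mathrm ds .$$

*Proof.* The diagonal $d_r(u)=D_r(u,u)$ maps $\psi_r(s)$ to $\psi_r(2s)$. The iterate $d_0^{\,l}$ has derivative $2^l\psi_0'(2^ls)/\psi_0'(s)$ at $\psi_0(s)$. It is therefore Lipschitz on $(0,\psi_0(1/2)]$ with constant $O(2^{-l\beta})$. With $K=2^j$ and $z_i=\psi_r(2^i)$,

$$r\Delta(K)=\sum_{i=0}^{j-1}\big[d_0^{\,j-i-1}\{d_r(z_i)\}-d_0^{\,j-i-1}\{d_0(z_i)\}\big]+d_0^{\,j}\{\psi_r(1)\}-d_0^{\,j}\{\psi_0(1)\}.$$

All arguments lie in $(0,\psi_0(1/2)]$, and summing the geometric series proves (a).

For (b), expand the square in $\mathfrak T(D_r)=1-4\int_0^\infty s\psi_r'(s)^2\,\mathrm ds$, which is the formula of [4] after a change of variable. ∎

The last lemma is Le Cam's two-point bound; see [14, Chapter 2].

**Lemma E.4.** *If two models have targets at distance $d$ and sample laws at total variation distance at most $1/2$, every estimator has expected error at least $d/8$ under one of them. For independent observations, the condition on the laws holds if the sum of the squared Hellinger distances is at most $1/4$.*

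## References

[1] Bouezmarni, T., Camirand Lemyre, F. and El Ghouch, A. (2019). Estimation of a bivariate conditional copula when a variable is subject to random right censoring. *Electron. J. Stat.* **13** 5044–5087.

[2] Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

[3] Denuit, M., Purcaru, O. and Van Keilegom, I. (2004). Bivariate Archimedean copula modelling for loss-ALAE data in non-life insurance. Discussion Paper 0423, Institut de Statistique, Université catholique de Louvain.

[4] Genest, C. and MacKay, J. (1986). The joy of copulas: bivariate distributions with uniform marginals. *Amer. Statist.* **40** 280–283.

[5] Genest, C. and Rivest, L.-P. (1993). Statistical inference procedures for bivariate Archimedean copulas. *J. Amer. Statist. Assoc.* **88** 1034–1043.

[6] Gribkova, S. and Lopez, O. (2015). Non-parametric copula estimation under bivariate censoring. *Scand. J. Stat.* **42** 925–946.

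[7] Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

[8] Michaelides, M., Cossette, H. and Pigeon, M. (2024). A non-parametric estimator for Archimedean copulas under flexible censoring scenarios and an application to claims reserving. arXiv:2401.07724.

[9] Nelsen, R. B. (2006). *An Introduction to Copulas*, 2nd ed. Springer, New York.

[10] Oakes, D. (1989). Bivariate survival models induced by frailties. *J. Amer. Statist. Assoc.* **84** 487–493.

[11] Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* **113** 13283–13288.

[12] Pollard, D. (1990). *Empirical Processes: Theory and Applications*. IMS, Hayward, CA.

[13] Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

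[14] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

[15] Veraverbeke, N., Omelka, M. and Gijbels, I. (2011). Estimation of a conditional copula and association measures. *Scand. J. Stat.* **38** 766–780.

[16] Wang, W. and Wells, M. T. (2000a). Estimation of Kendall's tau under censoring. *Statist. Sinica* **10** 1199–1215.

[17] Wang, W. and Wells, M. T. (2000b). Model selection and semiparametric inference for bivariate failure-time data. *J. Amer. Statist. Assoc.* **95** 62–72.
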